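\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{Three-User Cognitive Interference Channel: A Short Proof of a Strong Interference Capacity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the capacity theorem of Mirmohseni, Akhbari and Aref for the finite-alphabet three-user Cognitive Interference Channel (C-IFC) under their first set of strong interference conditions. The conditions are first evaluated at constant primary inputs. This shows that no receiver's channel depends on the cognitive input, so that the cognitive rate is zero and a two-user problem remains. That problem is solved with Fano's inequality, the chain rule and a likelihood test. Superposition coding, decoding at the cognitive receiver and three of the assumed inequalities are not needed. The region is stated with the time-sharing variable that the original converse uses but the printed formula omits; an example shows that the formula fails without it, even after taking the convex hull. Finally, the same region is established under modified conditions that allow a positive cognitive rate.
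\end{abstract}

\begin{IEEEkeywords}
Capacity region, cognitive interference channel, strong interference, time sharing.
\end{IEEEkeywords}

\section{Introduction}

When several links share a wireless medium, each receiver hears signals that were meant for the others. If these signals are strong enough, the receiver can decode them at no cost in rate. In a cognitive radio network, a transmitter may in addition know the messages of other users and help to deliver them. It is natural to ask what the capacity region is when both effects are present.

For the two-user Interference Channel (IFC), the capacity region with strong interference was found in the Gaussian case in \cite{Sato,HK}, and in the discrete memoryless case by Costa and El Gamal \cite{CE}. It equals the region of the compound Multiple Access Channel (MAC) of \cite{Ahl}. The Cognitive Interference Channel (C-IFC), in which one transmitter knows both messages, was proposed in \cite{DMT}. Strong interference results were obtained for it in \cite{MYK}, and for the IFC with a cognitive relay in \cite{RTDG}.

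Mirmohseni, Akhbari and Aref \cite{MAA} studied a three-user C-IFC with two primary users and a cognitive user who knows all the messages. Their main result \cite[Theorem~3]{MAA} gives the capacity region under conditions called \textit{Set1}. Its proof uses a superposition code with joint decoding at three receivers. The converse relies on four $n$-letter inequalities, for which the reader is referred to the methods of \cite{KM,MYK,CE}. Related results appear in \cite{KC,Rini} and in the survey \cite{MTD}. The closest general technique is that of Farsani \cite{Far1,Far2}, who derives such $n$-letter inequalities from the Csisz\'ar--K\"orner identity and then combines the users one at a time.

In this paper, we prove the theorem of \cite{MAA} by removing the third user before any coding argument begins. \textit{Set1} is required for all input distributions with independent primary inputs, and hence for those in which both primary inputs are constant. For these distributions it says that the cognitive input is invisible at each receiver (Lemma~\ref{lem:collapse}). We are not aware of an earlier statement of this fact, and it is the source of the simplification. What remains is the theorem of Costa and El Gamal, which we prove in full rather than quote. The two tools for this part are known. The converse exchanges two receivers' outputs one symbol at a time, as in an argument of Nair recorded in \cite[Proposition~5]{SR}. Achievability uses Shannon's threshold decoder \cite{Sha} in its multiple access form \cite{Han}.

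One correction to the statement is necessary. The converse in \cite{MAA} ends with a time-sharing argument, but the region is printed without a time-sharing variable. We prove the theorem with this variable, and show that it is false without it. The Gaussian result \cite[Theorem~5]{MAA} imposes its conditions only on full-power Gaussian inputs. Lemma~\ref{lem:collapse} does not apply to it, and we do not treat it.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:ach} states the inner bound, which is proved in Appendix~\ref{app:ach}. Section~\ref{sec:cap} completes the proof of the capacity theorem. Section~\ref{sec:more} and Appendix~\ref{app:mod} are not needed for that proof. They give the example on time sharing, and a variant of the conditions under which the cognitive user can be active. Section~\ref{sec:concl} concludes.

\section{Channel Model and Preliminaries}\label{sec:model}

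All alphabets are finite and logarithms are to base $2$. We write $Y_{r,i}^j=(Y_{r,i},\ldots,Y_{r,j})$, which is empty if $j<i$, and $Y_r^j=Y_{r,1}^j$. Transmitter~$u$ (Tx$u$) has input $X_u\in\Xc_u$ and Receiver~$u$ (Rx$u$) observes $Y_u$, for $u\in\{1,2,3\}$. The channel $p(y_1,y_2,y_3|x_1,x_2,x_3)$ is memoryless. The input triple is $\bX=(X_1,X_2,X_3)$, and its value at time $i$ is $\bX_i$.

\begin{defi}
A code of length $n$ and rates $(R_1,R_2,R_3)$ has independent messages $M_u$, uniform on $\Mc_u=\{1,\ldots,\lceil 2^{nR_u}\rceil\}$. With $M=(M_1,M_2,M_3)$, the inputs are $X_1^n=f_1(M_1)$, $X_2^n=f_2(M_2)$ and $X_3^n=f_3(M)$. Rx$u$ uses a decoder $g_u$, whose error probability is $P_{e,u}=\Pr\{g_u(Y_u^n)\ne M_u\}$.
\end{defi}

\begin{defi}
The capacity region $\Cc$ is the closure of the set of nonnegative triples that are achievable, meaning that some sequence of codes with these rates has $\max_uP_{e,u}\to0$.
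\end{defi}

Let $\Pc$ be the set of probability mass functions (p.m.fs) of the form $p(x_1)p(x_2)p(x_3|x_1,x_2)$. It contains every input p.m.f under which $X_1$ or $X_2$ is constant. Let $\Pc_Q$ be the set of p.m.fs
\[
p(q)\,p(x_1|q)\,p(x_2|q)\,p(x_3|x_1,x_2,q),
\]
where $Q$ has any finite range. The outputs depend on $Q$ only through $\bX$.

We record two routine estimates. For $A\subseteq\{1,2\}$, put $M_A=(M_u)_{u\in A}$ and $X_A=(X_u)_{u\in A}$. Along a sequence of codes with vanishing error probabilities, Fano's inequality and the independence of the messages give
\begin{equation}\label{eq:fano}
nR_u\le H(M_u|M_A)\le I(M_u;Y_u^n|M_A)+o(n),\qquad u\notin A.
\end{equation}
Next, given a code, let $Q$ be an independent uniform time index and set $\bX=\bX_Q$ and $Y_r=Y_{r,Q}$. The p.m.f of $(Q,\bX)$ lies in $\Pc_Q$, because $X_{1,i}$ and $X_{2,i}$ are independent. Since $M_A$ determines $X_{A,i}$ and the channel is memoryless,
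\begin{equation}\label{eq:single}
I(M;Y_r^n|M_A)\le\sum_{i=1}^n\big[H(Y_{r,i}|X_{A,i})-H(Y_{r,i}|\bX_i)\big]=nI(\bX;Y_r|X_A,Q).
\end{equation}

\section{An Achievable Rate Region}\label{sec:ach}

The only inner bound that the main theorem requires is the one in which Tx3 repeats a fixed symbol. It is the classical two-user bound \cite{Ahl}, \cite[Chapter~6]{EK}, and Appendix~\ref{app:ach} contains a proof.

\begin{theorem}\label{thm:ach}
Let $\Rc$ be the set of nonnegative triples $(R_1,R_2,0)$ such that
\begin{align}
R_1&\le I(X_1;Y_1|X_2,Q),\qquad R_2\le I(X_2;Y_2|X_1,Q),\label{eq:r1}\\
R_1+R_2&\le\min\{I(X_1,X_2;Y_1|Q),\,I(X_1,X_2;Y_2|Q)\}\label{eq:r2}
\end{align}
for some $p\in\Pc_Q$ with $X_3$ constant. Then $\Rc\subseteq\Cc$.
\end{theorem}

\section{Strong Interference Conditions and Capacity Results}\label{sec:cap}

The conditions \textit{Set1} of \cite[(10)--(13)]{MAA} require that, for all $p\in\Pc$,
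\begin{align}
I(X_3;Y_3|X_1,X_2)&\le\min\{I(X_3;Y_1|X_1,X_2),\,I(X_3;Y_2|X_1,X_2)\},\label{eq:s1}\\
I(X_1,X_3;Y_1|X_2)&\le\min\{I(X_1;Y_2|X_2),\,I(X_1,X_3;Y_3|X_2)\},\label{eq:s2}\\
I(X_2,X_3;Y_2|X_1)&\le\min\{I(X_2;Y_1|X_1),\,I(X_2,X_3;Y_3|X_1)\},\label{eq:s3}\\
\min\{I(\bX;Y_1),I(\bX;Y_2)\}&\le I(\bX;Y_3).\label{eq:s4}
\end{align}
Each of \eqref{eq:s2} and \eqref{eq:s3} consists of two inequalities, which we call its first and second parts.

\begin{theorem}\label{thm:main}
If a finite-alphabet three-user C-IFC satisfies \textit{Set1}, its capacity region is the set $\Cc_1$ of nonnegative triples such that
\begin{align}
R_3&\le I(X_3;Y_3|X_1,X_2,Q),\label{eq:c1}\\
R_1+R_3&\le I(X_1,X_3;Y_1|X_2,Q),\label{eq:c2}\\
R_2+R_3&\le I(X_2,X_3;Y_2|X_1,Q),\label{eq:c3}\\
R_1+R_2+R_3&\le\min\{I(\bX;Y_1|Q),\,I(\bX;Y_2|Q)\}\label{eq:c4}
\end{align}
for some $p\in\Pc_Q$. Moreover, $\Cc_1=\Rc$. These conclusions hold even if only \eqref{eq:s1} and the first parts of \eqref{eq:s2} and \eqref{eq:s3} are assumed for all $p\in\Pc$.
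\end{theorem}

\begin{remark}\label{rem:compact}
As $p$ ranges over $\Pc_Q$, the vector of the five mutual informations in \eqref{eq:c1}--\eqref{eq:c4} ranges over the convex hull of a continuous image of the compact set $\Pc$. This hull is compact. Hence, for any channel, a nonnegative triple that satisfies these bounds up to $o(1)$ along a sequence in $\Pc_Q$ belongs to $\Cc_1$.
\end{remark}

The proof uses two lemmas. The first one removes the cognitive user.

\begin{lemma}\label{lem:collapse}
If \eqref{eq:s1} and the first parts of \eqref{eq:s2} and \eqref{eq:s3} hold for all $p\in\Pc$, then none of the three marginals $p(y_r|x_1,x_2,x_3)$ depends on $x_3$.
\end{lemma}
\begin{IEEEproof}
Fix $X_1=x_1$ and $X_2=x_2$, and let $X_3$ be uniform on $\Xc_3$. This p.m.f lies in $\Pc$ and has $I(X_1;Y_2|X_2)=I(X_2;Y_1|X_1)=0$. So \eqref{eq:s2} and \eqref{eq:s3} give $I(X_3;Y_1)=I(X_3;Y_2)=0$, and then \eqref{eq:s1} gives $I(X_3;Y_3)=0$. Since $X_3$ has full support, this is the claim.
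\end{IEEEproof}

The second lemma is the known fact that the ``more capable'' order of \cite{KM} is preserved under products. The proof is the exchange argument of \cite[Proposition~5]{SR}; compare also \cite{CE} and \cite[Lemma~3]{Far1}.

\begin{lemma}\label{lem:swap}
Fix the encoders and two receivers $r,s$, and let $M$ have any p.m.f. Suppose that, for each $i$, $I(\bX;Y_s)\le I(\bX;Y_r)$ for every input p.m.f concentrated on the support of $\bX_i$. Then $I(M;Y_s^n)\le I(M;Y_r^n)$.
\end{lemma}
\begin{IEEEproof}
Fix $i$ and put $T=(Y_r^{i-1},Y_{s,i+1}^n)$. Given $(M,T)$, the output $Y_{u,i}$ has law $p(y_u|\bX_i)$, so
\[
I(M;T,Y_{u,i})=I(M;T)+I(\bX_i;Y_{u,i}|T),\qquad u\in\{r,s\}.
\]
Apply the hypothesis to the p.m.f of $\bX_i$ given $T=t$, and average over $t$. This gives
\[
I(M;Y_r^{i-1},Y_{s,i}^n)\le I(M;Y_r^{i},Y_{s,i+1}^n).
\]
Now chain these inequalities for $i=1,\ldots,n$.
\end{IEEEproof}

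\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]

\underline{Achievability:} By Lemma~\ref{lem:collapse}, $(Q,X_3)\to(X_1,X_2)\to Y_r$ is a Markov chain for each $r$. Thus \eqref{eq:c1} says $R_3=0$, and \eqref{eq:c2}--\eqref{eq:c4} become \eqref{eq:r1}--\eqref{eq:r2}, whose values do not depend on the choice of $X_3$. Therefore $\Cc_1=\Rc$, and Theorem~\ref{thm:ach} applies.

\underline{Converse:} Take a sequence of codes with vanishing error probabilities. By Lemma~\ref{lem:collapse}, replacing $f_3$ by the repetition of a fixed symbol changes no $P_{e,u}$, so we make this replacement. Now $Y_3^n$ is independent of $M_3$. Hence $P_{e,3}=1-1/|\Mc_3|$, which forces $R_3=0$.

Given $M_1=m_1$, only the second coordinate of $\bX_i$ varies. For input p.m.fs with $X_1$ and $X_3$ constant, the first part of \eqref{eq:s3} reads $I(\bX;Y_2)\le I(\bX;Y_1)$. Applying Lemma~\ref{lem:swap} for each $m_1$ and averaging, we get
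\begin{equation}\label{eq:key}
I(M_2;Y_2^n|M_1)\le I(M_2;Y_1^n|M_1).
\end{equation}
Consequently,
\begin{align*}
nR_1-o(n)&\stackrel{(a)}{\le}I(M_1;Y_1^n|M_2)\stackrel{(c)}{\le}nI(X_1;Y_1|X_2,Q),\\
n(R_1+R_2)-o(n)&\stackrel{(a)}{\le}I(M_1;Y_1^n)+I(M_2;Y_2^n|M_1)\\
&\stackrel{(b)}{\le}I(M_1,M_2;Y_1^n)\stackrel{(c)}{\le}nI(X_1,X_2;Y_1|Q),
\end{align*}
where (a) is \eqref{eq:fano}, (b) is \eqref{eq:key} with the chain rule, and (c) is \eqref{eq:single}. Exchanging users 1 and 2 gives the other two bounds for the same p.m.f in $\Pc_Q$. By Remark~\ref{rem:compact}, $(R_1,R_2,0)$ lies in $\Cc_1$, and $\Cc_1$ is closed. Hence $\Cc\subseteq\Cc_1$.
\end{IEEEproof}

\begin{remark}[Comparison of the two proofs]
Table~\ref{tbl:cmp} lists the steps that have been removed. The two-user problem that remains is part of the theorem itself: any IFC with strong interference in the sense of \cite{CE} satisfies \textit{Set1} once we take $|\Xc_3|=1$ and $Y_3=(X_1,X_2)$.
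\end{remark}

\begin{table}[t]
\caption{Ingredients of the two proofs}\label{tbl:cmp}
\centering
\begin{tabular}{|l|l|l|}\hline
 & Proof in \cite{MAA} & Present proof\\\hline\hline
Code & three codebooks, with superposition & two codebooks, no superposition\\\hline
Decoding & three receivers, eight rate constraints & two receivers, four rate constraints\\\hline
$n$-letter comparisons & two symmetric pairs, by reference & one symmetric pair, proved\\\hline
Conditions used & all of \eqref{eq:s1}--\eqref{eq:s4} & \eqref{eq:s1} and first parts of \eqref{eq:s2}, \eqref{eq:s3}\\\hline
\end{tabular}
\end{table}

The second set of conditions in \cite{MAA}, \textit{Set2}, includes \eqref{eq:s1} and
\begin{equation}\label{eq:set2}
I(X_1,X_3;Y_1|X_2)\le I(X_1;Y_2),\qquad I(X_2,X_3;Y_2|X_1)\le I(X_2;Y_1).
\end{equation}
The following corollary therefore gives \cite[Theorem~4]{MAA}, again with the variable $Q$.

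\begin{corollary}
If \eqref{eq:s1} and \eqref{eq:set2} hold for all $p\in\Pc$, then $\Cc$ is the set of nonnegative triples that satisfy \eqref{eq:c1}--\eqref{eq:c3} for some $p\in\Pc_Q$.
\end{corollary}
\begin{IEEEproof}
For independent $X_1$ and $X_2$, we have $I(X_1;Y_2)\le I(X_1;Y_2|X_2)$ and $I(X_2;Y_1)\le I(X_2;Y_1|X_1)$. So Theorem~\ref{thm:main} applies. Adding \eqref{eq:c2} and \eqref{eq:c3}, and using \eqref{eq:set2} for each value of $Q$, gives
\[
R_1+R_2+R_3\le I(X_1,X_3;Y_1|X_2,Q)+I(X_2;Y_1|Q)=I(\bX;Y_1|Q).
\]
The same holds for $Y_2$, so \eqref{eq:c4} is redundant.
\end{IEEEproof}

\section{Time Sharing and Modified Conditions}\label{sec:more}

We first justify the presence of $Q$ in Theorem~\ref{thm:main}. Let $\Cc_1^0$ be the region \eqref{eq:c1}--\eqref{eq:c4} with $Q$ constant, which is the formula printed in \cite{MAA}. It is known that such unions can be nonconvex \cite{BW}, and that coded time sharing can give more than the convex hull \cite{EK}. The next example shows that \textit{Set1} does not prevent the latter effect.

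\begin{proposition}
There is a channel satisfying \textit{Set1} whose capacity region is not contained in the closed convex hull of $\Cc_1^0$.
\end{proposition}
\begin{IEEEproof}
Let $X_u=(S_u,B_u)\in\{1,2\}\times\{0,1\}^4$ for $u\in\{1,2\}$. Take $|\Xc_3|=1$, $Y_3=(X_1,X_2)$ and, for $r\in\{1,2\}$,
\[
Y_r=\begin{cases}
(B_1,B_2)&\text{if }S_1=S_2=r,\\
B_1\oplus B_2&\text{if }S_1=S_2\ne r,\\
\text{an erasure}&\text{if }S_1\ne S_2.
\end{cases}
\]
Given either primary input, $Y_1$ and $Y_2$ determine each other. Also, $Y_3$ reveals both inputs. Hence \textit{Set1} holds. Choose $S_1=S_2=Q$, with $Q,B_1,B_2$ independent and uniform. The bounds in \eqref{eq:r1} equal $4$ and both terms in \eqref{eq:r2} equal $6$, so $(3,3,0)\in\Cc$.

Now take any $p\in\Pc$ and put $\alpha_r=\Pr\{S_1=r\}\Pr\{S_2=r\}$. The Cauchy--Schwarz inequality gives $\sqrt{\alpha_1}+\sqrt{\alpha_2}\le1$. By symmetry, assume $\alpha_1\le\alpha_2$. Conditioning on which of the three cases occurs, we find
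\[
I(\bX;Y_1)=H(Y_1)\le\log3+8\alpha_1+4\alpha_2\le\log3+4(\sqrt{\alpha_1}+\sqrt{\alpha_2})^2\le\log3+4.
\]
Thus the sum rate is at most $4+\log3<6$ on the closed convex hull of $\Cc_1^0$.
\end{IEEEproof}

Lemma~\ref{lem:collapse} holds because $X_3$ is absent from the first terms on the right of \eqref{eq:s2} and \eqref{eq:s3}. To allow an active cognitive user, one can replace the first parts of these conditions by
\begin{equation}\label{eq:mod}
I(X_1,X_3;Y_1|X_2)\le I(X_1,X_3;Y_2|X_2),\quad I(X_2,X_3;Y_2|X_1)\le I(X_2,X_3;Y_1|X_1).
\end{equation}
These are the conditions used for a cognitive relay in \cite[Corollary~III.4]{RTDG}. The following result is of the type developed in \cite{Far1}. We include it to show that Lemma~\ref{lem:swap} and the threshold decoder also cover this variant.

\begin{theorem}\label{thm:mod}
If \eqref{eq:s1} and \eqref{eq:mod} hold for all $p\in\Pc$, then $\Cc\subseteq\Cc_1$. Equality holds if, in addition, the second parts of \eqref{eq:s2} and \eqref{eq:s3} hold for all $p\in\Pc$, and
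\begin{equation}\label{eq:s4q}
\min\{I(\bX;Y_1|Q),I(\bX;Y_2|Q)\}\le I(\bX;Y_3|Q)\quad\text{for all }p\in\Pc_Q.
\end{equation}
\end{theorem}

\begin{remark}
Every channel with $Y_1=Y_2=Y_3$ satisfies these hypotheses, so $R_3$ can be positive. We assume \eqref{eq:s4q} in place of \eqref{eq:s4} because a minimum does not commute with averaging over $Q$. This issue does not arise in Theorem~\ref{thm:main}, where Rx3 has nothing to decode.
\end{remark}

\begin{IEEEproof}
See Appendix~\ref{app:mod}.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

For finite alphabets, the conditions \textit{Set1} of \cite{MAA} make each receiver's channel independent of the cognitive input. The capacity theorem, stated with its time-sharing variable, then reduces to the two-user strong interference theorem, which follows from one exchange argument and one threshold test. Under the modified conditions of Theorem~\ref{thm:mod}, the same tools and a superposition code give the capacity region, and the cognitive rate can be positive.

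\appendices
\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

Fix $p$, a pair satisfying \eqref{eq:r1}--\eqref{eq:r2}, and $\epsilon>0$. Replace each $R_u$ by $\max\{R_u-2\epsilon,0\}$. Since $\Cc$ is closed, it suffices to achieve the new rates. A receiver whose rate is zero makes no error. By symmetry we consider only Rx1, with $R_1>0$. The two bounds involving $Y_1$ then hold with slack at least $2\epsilon$. The constant input $X_3$ is omitted from the notation.

\textit{\textbf{Codebook Generation and Encoding}:} Draw $Q^n$ i.i.d.\ from $p(q)$. Given $Q^n$, draw all codewords $X_u^n(m_u)$, $u\in\{1,2\}$, independently from $\prod_ip(x_{u,i}|Q_i)$. Tx$u$ sends the codeword of its message.

\textit{\textbf{Decoding}:} Rx1 computes the likelihoods
\begin{gather*}
W(m_1,m_2)=\prod_ip\big(Y_{1,i}|X_{1,i}(m_1),X_{2,i}(m_2)\big),\\
V(m_2)=\prod_ip\big(Y_{1,i}|X_{2,i}(m_2),Q_i\big),\qquad V_0=\prod_ip(Y_{1,i}|Q_i).
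\end{gather*}
It accepts the pairs for which
\[
W(m_1,m_2)>\max\big\{2^{n(R_1+\epsilon)}V(m_2),\;2^{n(R_1+R_2+\epsilon)}V_0\big\},
\]
and outputs the first coordinate of an accepted pair, or $1$ if there is none.

\textit{\textbf{Error Analysis}:} Suppose that $(m_1,m_2)$ is sent. By the law of large numbers,
\[
\frac1n\log\frac{W(m_1,m_2)}{V(m_2)}\to I(X_1;Y_1|X_2,Q),\qquad
\frac1n\log\frac{W(m_1,m_2)}{V_0}\to I(X_1,X_2;Y_1|Q)
\]
in probability. So the sent pair is accepted with probability tending to one. For $m_1'\ne m_1$ and $m_2'\ne m_2$, averaging over the unsent codewords gives
\[
E\big[W(m_1',m_2)\,\big|\,Q^n,X_2^n(m_2),Y_1^n\big]=V(m_2),\qquad
E\big[W(m_1',m_2')\,\big|\,Q^n,Y_1^n\big]=V_0.
\]
By Markov's inequality, such pairs are accepted with probability at most $2^{-n(R_1+\epsilon)}$ and $2^{-n(R_1+R_2+\epsilon)}$, respectively. There are at most $2^{nR_1}$ pairs of the first kind and $2^{n(R_1+R_2)}$ of the second. Hence the probability that any of them is accepted is at most $2\cdot2^{-n\epsilon}$.

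The mean of $P_{e,1}+P_{e,2}$ over $Q^n$ and the codebooks therefore tends to zero. For each $n$, fix a realization that does at least as well as the mean.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:mod}}\label{app:mod}

\underline{Converse:} Apply Lemma~\ref{lem:swap} given each value of $(M_1,M_2)$, using \eqref{eq:s1}. Apply it again given each value of $M_1$, using \eqref{eq:mod}. In both cases $X_{1,i}$ is constant, so the input p.m.fs in question lie in $\Pc$. Averaging gives
\[
I(M;Y_3^n|M_1,M_2)\le I(M;Y_2^n|M_1,M_2),\qquad I(M;Y_2^n|M_1)\le I(M;Y_1^n|M_1).
\]
Together with \eqref{eq:fano}, these yield successively
\begin{align*}
nR_3-o(n)&\le I(M;Y_3^n|M_1,M_2),\\
n(R_2+R_3)-o(n)&\le I(M_2;Y_2^n|M_1)+I(M;Y_2^n|M_1,M_2)=I(M;Y_2^n|M_1),\\
n(R_1+R_2+R_3)-o(n)&\le I(M_1;Y_1^n)+I(M;Y_1^n|M_1)=I(M;Y_1^n).
\end{align*}
The same holds with users 1 and 2 exchanged. Now \eqref{eq:single} and Remark~\ref{rem:compact} give $\Cc\subseteq\Cc_1$.

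\underline{Achievability:} Take a triple satisfying \eqref{eq:c1}--\eqref{eq:c4} for $p\in\Pc_Q$, and put $\rho_A=\sum_{u\in\{1,2,3\}\setminus A}R_u$. Then
\begin{equation}\label{eq:all}
\rho_A\le I(\bX;Y_r|X_A,Q)\quad\text{for all }r\text{ and all }A\subseteq\{1,2\}\setminus\{r\}.
\end{equation}
Indeed, five of these inequalities define $\Cc_1$. The other three, which have $r=3$, follow from \eqref{eq:s4q} and from the second parts of \eqref{eq:s2} and \eqref{eq:s3} averaged over $Q$. Reduce the rates as in Appendix~\ref{app:ach}, so that \eqref{eq:all} has slack at least $2\epsilon$ whenever $R_r>0$.

Draw $Q^n$ and the primary codebooks as before. Given these, draw $X_3^n(m)$ independently for each message triple $m$, from $\prod_ip(x_{3,i}|X_{1,i}(m_1),X_{2,i}(m_2),Q_i)$. A receiver $r$ with $R_r>0$ accepts $m$ if
\begin{equation}\label{eq:test}
\prod_ip\big(Y_{r,i}|\bX_i(m)\big)>2^{n(\rho_A+\epsilon)}\prod_ip\big(Y_{r,i}|X_{A,i}(m_A),Q_i\big)
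\end{equation}
for all $A\subseteq\{1,2\}\setminus\{r\}$. It outputs the $r$th coordinate of an accepted triple, or $1$ if there is none.

The sent triple $m$ is accepted with probability tending to one, by the law of large numbers. For a triple $m'$ with $m_r'\ne m_r$, take $A=\{u\in\{1,2\}:m_u'=m_u\}$, so that $r\notin A$. Given $(Q^n,X_A^n(m_A),Y_r^n)$, the mean of the left side of \eqref{eq:test} at $m'$ equals the product on the right side. By Markov's inequality, $m'$ is accepted with probability at most $2^{-n(\rho_A+\epsilon)}$. There are at most four sets $A$, and each arises from at most $2\cdot2^{n\rho_A}$ triples. These events thus have total probability at most $8\cdot2^{-n\epsilon}$. Fixing a good realization, as in Appendix~\ref{app:ach}, gives $\Cc_1\subseteq\Cc$.\hfill\IEEEQED

\end{document}
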